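\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,braket,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{Beyond Space-sharing: Erasure Patterns for which Qubits Attain the Singleton Bound and Bits Store Almost Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Space-sharing attains the Singleton bound for entanglement-assisted classical coding by placing a classical code on qudits of large dimension. We show that at fixed dimension, for suitable families of erasure patterns, any such reduction to a classical code loses almost the entire message. For every $R<1/2$ and all large $n$, there is a family of decoding sets of size $t=\lfloor Rn\rfloor$ for which $n$ qubits store $t$ bits, with zero error and no pre-shared entanglement, whereas every zero-error binary code has $O(1)$ codewords. The constant $1/2$ is optimal. The same holds in every prime-power dimension, against any fixed classical alphabet size $s$, for $R<1/s$. With full entanglement assistance we obtain qubit codes of $2t$ bits, for $R<1/4$, on families for which all stabilizer and superdense coding schemes carry $O(1)$ messages. For separate encoders, all assisted or all unassisted, we show that a chromatic number decides whether the advantage is absent or unbounded.
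\end{abstract}

\section{Introduction}
An entanglement-assisted classical communication (EACC) code stores $k$ classical $q$-ary symbols in $n$ qudits of dimension $q$, using $c$ maximally entangled pairs shared with the decoder. If any $t$ of the qudits must suffice for exact decoding, then \cite{PG,MW}
\begin{align}\label{eq:singleton}
k\le (1+c/n)\,t .
\end{align}
Yao, Prasad, Grassl, Jafar and Sun \cite{YPGJS}, following \cite{SJ1}, attain this Singleton bound by space-sharing. Their construction needs large $q$, and they ask for codes that attain the bound in smaller dimension.

The codes of \cite{PG,YPGJS} are classical codes whose symbols are carried by basis states or by superdense coding \cite{BW}. They therefore inherit the alphabet requirements of classical erasure codes. Behind the question of \cite{YPGJS} lies a more basic one: \emph{how much is lost, at fixed $q$, by reducing the problem to a classical code?} One might expect the answer to be very little. A set of $t$ unassisted qubits holds at most $t$ bits \cite{Holevo}, and for any one measurement it can be simulated by $t$ bits and shared randomness \cite{FrW}. However, the simulating encoder depends on the measurement, while an erasure code needs one encoder for all decoding sets.

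In this letter we answer the question for general families of decoding sets, the setting used for distributed quantum storage in \cite{SJ2}. We first show, for $c\in\{0,n\}$ and every prime power $q$, that there are families for which \eqref{eq:singleton} is attained with $t=\lfloor Rn\rfloor$, although $s$-ary classical codes have only a bounded number of codewords. This happens for every $R<1/s$ and for no $R>1/s$. We then characterize when separate encoders can have an advantage over classical codes. Our families are constructed together with the codes. We do not obtain a separation for $n$ nodes of equal size when \emph{all} $t$-subsets must decode.

The closest results that we know are the following. Wilde \cite{Wilde} gives a four-qubit product code with a higher success probability than every classical code on the erasure channel. Ambuj \emph{et al.} \cite{Ambuj} use Kochen--Specker contextuality to show that a noisy classical channel and a perfect quantum channel can be superadditive at zero error. Shared entanglement is known to improve zero-error coding over specially designed classical channels and sources \cite{CLMW,BBLPS}. In our setting the only noise is erasure, the erasure patterns do not depend on the input, and no shared entanglement is needed. The quantum ingredient is the family of phase states that Buhrman, Cleve and Wigderson \cite{BCW} used, together with a theorem of Frankl and R\"odl \cite{FR}, to separate exact quantum and classical communication. The main work here is to rule out every classical code, including those with no apparent relation to the quantum code.

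\section{Problem Formulation}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\binom{[n]}{t}$ for the family of $t$-subsets of $[n]$. The systems $(Q_i)_{i\in I}$ are denoted $Q_I$. The dual of a vector space $U$ is $U^*$, and $H_2$ is the binary entropy function. The density of a subset $Y$ of a finite set $\Xi$ is $|Y|/|\Xi|$. Two states are called orthogonal if their supports are orthogonal.

\subsection{EACC with General Decoding Sets}
Let $\D$ be a nonempty family of subsets of $[n]$, the \emph{decoding sets}. An $[n,k,\D;c]_q$ code has a message set $\mathcal M$ of size $q^k$ and operates as follows.

\noindent{\bf Encoding:} Alice and Bob hold the halves $A=A_1\cdots A_c$ and $B=B_1\cdots B_c$ of $c$ maximally entangled qudit pairs. To store $m\in\mathcal M$, Alice applies a quantum channel depending on $m$, which maps $A$ to qudits $Q_1,\dots,Q_n$. We call these qudits nodes.

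\noindent{\bf Decoding:} Bob is given some $I\in\D$ together with $Q_I$, and must find $m$ with certainty by measuring $Q_IB$. Equivalently, for each $I\in\D$, distinct messages give orthogonal states on $Q_IB$.

The model of \cite{PG,YPGJS} is the case $\D=\binom{[n]}{n-d+1}$. We consider $c=\gamma n$ with $\gamma\in\{0,1\}$. Then \eqref{eq:singleton} holds for every nonempty $\D\subseteq\binom{[n]}{t}$. Indeed, for a uniform message $M$, Holevo's bound and the independence of $M$ and $B$ give $k\le I(M;Q_I|B)$. This is at most $2t$, and at most $t$ if $c=0$.

\subsection{Classical Codes and Symbolwise Schemes}
An \emph{$s$-ary code for $\D$} is a subset of $[s]^n$ in which no two distinct words agree on all positions of a decoding set. Let $A_s(\D)$ be the largest size of such a code.

Call an EACC code an \emph{$s$-ary symbolwise scheme} if it starts from a fixed state of $Q_1\cdots Q_nB$ and applies to each $Q_i$ one of $s$ fixed local operations, selected by a symbol $x_i(m)\in[s]$. The fixed state and the amount of entanglement are arbitrary. If $x(m)$ and $x(m')$ agree on $I$, the two messages give the same state on $Q_IB$. Every such scheme therefore satisfies
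\begin{align}\label{eq:symbolwise}
|\mathcal M|\le A_s(\D).
\end{align}

\begin{remark}\label{rem:stab}
The codes of \cite{PG} and the space-sharing codes of \cite{YPGJS} are symbolwise with $s\le q^2$. So is any code whose codewords are obtained from one state by Pauli operators on the nodes. This includes stabilizer and codeword stabilized codes, with or without entanglement assistance.
\end{remark}

\section{Saturation of the Singleton Bound where Classical Codes Fail}
\begin{theorem}\label{thm:main}
Fix a prime power $q$, $\gamma\in\{0,1\}$, an integer $s\ge2$, and $0<R<R'<1$. There is a constant $M_0$ such that for all sufficiently large $n$, with $t=\lfloor Rn\rfloor$, some nonempty family $\D\subseteq\binom{[n]}{t}$ has the following properties.
\begin{enumerate}
\item[(a)] There is an $[n,(1+\gamma)t,\D;\gamma n]_q$ code. It attains \eqref{eq:singleton} with equality.
\item[(b)] No $s$-ary code for $\D$ contains $M_0$ words that pairwise agree in at least $R'n$ positions.
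\end{enumerate}
\end{theorem}

Property (b) forces classical codes to obey the asymptotic Plotkin bound, as if they had to correct all patterns of $n-t$ erasures.

\begin{corollary}\label{cor:main}
Fix $q,\gamma,s,R$ as above, and $\alpha\in[0,1)$ with $\alpha+(1-\alpha)/s>R$. For all large $n$ there is a family $\D\subseteq\binom{[n]}{t}$ that satisfies (a) and has $A_s(\D)=O(s^{\alpha n})$. In particular, if $R<1/s$ we can have
\begin{align}
k=(1+c/n)\,t\quad\text{and}\quad A_s(\D)=O(1).
\end{align}
If $R>1/s$, then $A_s(\D)\ge2^{\Omega(n)}$ for every $\D\subseteq\binom{[n]}{t}$.
\end{corollary}
\begin{proof}
Put $\rho=\alpha+(1-\alpha)/s$ and apply Theorem~\ref{thm:main} with $R<R'<\rho$. Group the words of an $s$-ary code for $\D$ by their first $\lceil\alpha n\rceil$ symbols. Suppose that $M_1$ words of one group pairwise agree in fewer than $R'n$ positions. Count agreements over all ordered pairs, including equal pairs. The Cauchy--Schwarz inequality in each position gives
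\[
\rho nM_1^2\le nM_1+R'nM_1^2 ,
\]
so $M_1\le1/(\rho-R')$. Together with (b) and Ramsey's theorem, this bounds the size of each group by a constant.

If $R>1/s$, the Gilbert--Varshamov bound gives exponentially many words at pairwise distance greater than $n-t$. They form a code for every $\D\subseteq\binom{[n]}{t}$.
\end{proof}

For $q=s=2$ and $c=0$, this is the statement that $n$ qubits store $\lfloor Rn\rfloor$ bits where $n$ bits store $O(1)$, for any $R<1/2$. For $s=q^2$ and $R<1/q^2$, all the schemes of Remark~\ref{rem:stab} carry $O(1)$ messages, whatever entanglement they use. For every $R<1$ one can take $\alpha<R$, so $s$-ary codes stay exponentially far from their own Singleton bound $s^t$.

\begin{remark}
The separation extends to quantum messages. With $t$ additional pairs, teleportation turns the code with $\gamma=1$ into a code that delivers $t$ qudits from each decoding set of $t$ nodes. If $R<1/q^2$ and $\D$ is chosen for $s=q^2$, then by \eqref{eq:symbolwise} every entanglement-assisted stabilizer code for $\D$ has $O(1)$ logical qudits.
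\end{remark}

A small example shows where the advantage comes from.

\subsection{Example}
In this example only, the nodes have unequal sizes. There are twelve qubits and one $12$-dimensional system, $c=0$, and any two nodes may be erased. Since eleven qubits may be all that remains, there are at most $2^{11}$ messages.

Let $h_1,\dots,h_{12}$ be the columns of a Hadamard matrix of order $12$. The messages are the even-weight words $x\in\F_2^{12}$. Qubit $i$ stores $\ket{x_i}$. The last node stores the normalized entrywise product of the columns $h_i$ with $x_i=1$. If at most one qubit is erased, parity restores it. If qubits $i$ and $j$ are erased, two candidates remain, and their states on the last node have inner product $h_i\cdot h_j/12=0$. All $2^{11}$ messages are therefore decoded exactly.

No classical code in $\{0,1\}^{12}\times[12]$ does this. The binary parts of its $2^{11}$ words would have distance at least $2$, so they would form a parity class. Those with a given last symbol would then have distance at least $4$. By the Hamming bound there are at most $\lfloor2^{11}/12\rfloor=170$ of them, and $12\cdot170<2^{11}$.

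The general construction works in the same way. A linear code leaves a few candidates, and a phase state distinguishes them. We need one lemma on phase states and one on the classical competitor.

\subsection{Phase States}
Let $p$ be the characteristic of $\F_q$ and $\omega=e^{2\pi i/p}$. A \emph{block} consists of $r$ nodes. Put $\Omega=\F_q^r$ and $N=q^r$. Let $\Gamma$ be the $\F_p$-space of pairs $(\tau,f)$, where $f\colon\Omega\to\F_p$ is any function, and $\tau\in\Omega$ if $\gamma=1$, while $\tau=0$ if $\gamma=0$. Alice can prepare a block in the state
\begin{align}\label{eq:phase}
\ket{\phi_{(\tau,f)}}=\frac1{\sqrt N}\sum_{z\in\Omega}\omega^{f(z)}\ket{z+\tau}\ket{z}_{B}.
\end{align}
For $\gamma=1$ she does so by a unitary on her halves of $r$ pairs. For $\gamma=0$ the second factor is omitted.

Call $(\tau,f)$ \emph{separating} if $\tau\ne0$, or if $f$ is balanced, i.e., takes every value $N/p$ times. Two states \eqref{eq:phase} are orthogonal whenever the difference of their labels is separating.

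Let $U$ be an $\F_p$-space, and let $\xi\colon U\to\Gamma$ be linear, with $\xi(u)=(\tau_u,f_u)$. Call $\xi$ \emph{separating} if $\xi(u)$ is separating for all $u\ne0$. The functions $f_u$ determine, and are determined by, the map $\hat\xi\colon\Omega\to U^*$ given by $\hat\xi(z)(u)=f_u(z)$. Call $\xi$ \emph{flat} if all $\tau_u$ vanish and $\hat\xi$ takes every value $N/|U|$ times. We will use the following extension property.

\smallskip
\noindent(E) \emph{If $U\subseteq W$ and $|W|=N^{1+\gamma}$, every flat map on $U$ extends to a separating map on $W$.}
\smallskip

To see this, choose $U\subseteq W_1\subseteq W$ with $|W_1|=N$. All fibres of the restriction $W_1^*\to U^*$ have size $N/|U|$, so $\hat\xi$ lifts to a bijection $\Omega\to W_1^*$. This makes $f_u$ balanced for every nonzero $u\in W_1$. Extend $u\mapsto f_u$ linearly to $W$, and let $u\mapsto\tau_u$ be linear with kernel $W_1$.

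The next lemma is a forbidden-difference bound of the kind proved in \cite{FR}. We give a short proof that combines the polynomial of Frankl and Wilson \cite{FW} with the rank bound of Croot, Lev and Pach \cite{CLP}.

\begin{lemma}\label{lem:density}
Let $|U|^2\le N$. If $Y\subseteq\Hom(U,\Gamma)$ has density greater than $2\exp(-N/(3|U|^3))$, then $\xi-\xi'$ is flat for some $\xi,\xi'\in Y$, not necessarily distinct.
\end{lemma}
\begin{proof}
If $U=0$, the zero map is flat. Otherwise put $\ell=N/|U|$, which is a power of $p$, and $\ell'=\ell+\ell/|U|$. Then $\ell'$ is an integer, $\ell'\le3\ell/2$, and $(|U|-1)\ell'\le N$.

Identify a subset of $\Omega$ with $(U^*\setminus\{0\})\times[\ell']$. For $y\in\F_p^{\ell'}$, define $\xi_y$ by taking zero shifts, $\hat\xi_y(\lambda,j)=y_j\lambda$, and $\hat\xi_y=0$ on the rest of $\Omega$. The map $y\mapsto\xi_y$ is linear and injective. If $y$ has Hamming weight $\ell$, then $\hat\xi_y$ takes each nonzero value $\ell$ times, so $\xi_y$ is flat. By averaging over the cosets of $\{\xi_y\}$, it suffices to bound the density of a set $Y'\subseteq\F_p^{\ell'}$ with no two words at distance $\ell$.

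Consider the polynomial
\[
\Phi(y)=\sum_{S\subseteq[\ell'],\ |S|<\ell}(-1)^{|S|}\prod_{j\in S}y_j^{p-1}.
\]
We have $\Phi(0)=1$. At a word of weight $v\ge1$ its value is $(-1)^{\ell-1}\binom{v-1}{\ell-1}$, which by Lucas' theorem vanishes modulo $p$ unless $\ell$ divides $v$. As $\ell'<2\ell$, the matrix $(\Phi(y-y'))_{y,y'\in Y'}$ is the identity.

Every monomial of $\Phi(y-y')$ has degree at most $(p-1)\ell/2$ in $y$ or in $y'$. The rank $|Y'|$ is therefore at most twice the number of vectors in $\{0,\dots,p-1\}^{\ell'}$ with sum at most $(p-1)\ell/2$. Hoeffding's inequality gives
\[
\frac{|Y'|}{p^{\ell'}}\le2\exp\Big(-\frac{(\ell'-\ell)^2}{2\ell'}\Big)\le2\exp\Big(-\frac{N}{3|U|^3}\Big).\qedhere
\]
\end{proof}

\subsection{The Structure of a Classical Competitor}
Two classical words agree on some set of positions, and this set leaves a subspace of messages undetermined in a given linear code. We show that among many words there are always some for which these subspaces have a normal form. The argument is in the spirit of the canonical Ramsey theorem \cite{ER}.

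\begin{lemma}\label{lem:structure}
Given a prime $p$, integers $s,\nu\ge1$, $h\ge2$, and $\eta>0$, there is an $M_0$ with the following property. Let $(g_i)_{i\in\Lambda}$ be a finite nonempty family of linear maps on an $\F_p$-space $V$, such that each nonzero $v$ has $g_i(v)\ne0$ for at least $\eta|\Lambda|$ indices $i$. Let $x_1,\dots,x_{M_0}\in[s]^\Lambda$, with repetitions allowed. For $a<b$, let $K_{ab}\subseteq V$ be a subspace of dimension at most $\nu$ on which $g_i$ vanishes whenever $x_a(i)=x_b(i)$.

Then there are $h$ indices, a space $U$, linear maps $F_a\colon U\to V$, and subspaces $E_{ab}$ such that, for $a<b$ among these indices,
\begin{align}\label{eq:normal}
K_{ab}=(F_a-F_b)(U)\oplus E_{ab},
\end{align}
and for all $u_a\in U$ and $v_{ab}\in E_{ab}$,
\begin{align}\label{eq:indep}
\sum_aF_au_a+\sum_{a<b}v_{ab}=0\ \Longrightarrow\ \text{all }u_a,v_{ab}\text{ are }0.
\end{align}
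\end{lemma}
\begin{proof}
By Ramsey's theorem we may assume that all $K_{ab}$ have the same dimension. Fix isomorphisms $T_{ab}\colon W\to K_{ab}$ from a common space $W$. Put $\mu=h+3$. Color each tuple $a_1<\dots<a_\mu$ by the set of families $(u_{ij})_{i<j}$ in $W$ with $\sum_{i<j}T_{a_ia_j}u_{ij}=0$. The number of colors is bounded in terms of $p,\nu,h$.

Pass to a large monochromatic set of indices and set aside its last $\mu$ elements. Number the others $0,1,\dots,M'$. For large $M_0$ we can ensure that $M'\ge2h+1$ and $M'-1>2s/\eta$. Shorter tuples can be completed with the elements set aside, so the following holds.

\smallskip
\noindent($*$) \emph{A relation $\sum T_{ab}u_{ab}=0$ on at most $\mu$ indices remains true under any order-preserving substitution of the indices.}
\smallskip

Let $U$ be the space of $u\in W$ such that
\begin{align}\label{eq:rect}
(T_{ab}-T_{ab'}-T_{a'b}+T_{a'b'})u=0,\quad a<a'<b<b'.
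\end{align}
By ($*$), this holds for all such quadruples if it holds for one.

We first show that
\begin{align}\label{eq:triangle}
T_{ab}u+T_{bb'}u=T_{ab'}u\quad\text{for }u\in U,\ a<b<b'.
\end{align}
Fix $u\in U$. By \eqref{eq:rect}, the vector $v_b=(T_{ab}+T_{bb'}-T_{ab'})u$ depends neither on $a<b$ nor on $b'>b$. Fix $i\in\Lambda$. Unless $b$ is the first or last index at which the symbol $x_b(i)$ occurs in position $i$, we can choose $a<b<b'$ with $x_a(i)=x_b(i)=x_{b'}(i)$, and then $g_i(v_b)=0$. Thus $g_i(v_b)\ne0$ for at most $2s$ values of $b$. By averaging over $1\le b\le M'-1$, some $v_b$ has $g_i(v_b)\ne0$ for fewer than $\eta|\Lambda|$ indices $i$. This $v_b$ is zero, and ($*$) gives \eqref{eq:triangle}.

Next, consider any relation $\sum T_{ab}u_{ab}=0$ on the indices $0,2,\dots,2h$. We claim that every $u_{ab}$ lies in $U$. Fix $a<b$. By ($*$) the relation survives replacing $a$ by $a+1$, or $b$ by $b+1$, or both. In the alternating sum of these four relations, the terms that do not involve both indices cancel. What remains is \eqref{eq:rect} for $u_{ab}$ and the quadruple $a,a+1,b,b+1$. This proves the claim.

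Now select the indices $2,4,\dots,2h$. Let $U'$ be a complement of $U$ in $W$, and set $F_a=-T_{0a}|_U$ and $E_{ab}=T_{ab}(U')$. By \eqref{eq:triangle} we have $F_a-F_b=T_{ab}|_U$, which gives \eqref{eq:normal}.

In a relation as in \eqref{eq:indep}, the claim shows that $v_{ab}\in T_{ab}(U\cap U')=0$. Hence $\sum_aT_{0a}u_a=0$. Replace one index $a$ by $a+1$, subtract, and use \eqref{eq:triangle}. The result is $T_{a,a+1}u_a=0$, so $u_a=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\F=\F_w$ with $w=q^{1+\gamma}$. The message set is $V=\F^t$, so that $k=(1+\gamma)t$. Put
\[
\epsilon=(R'-R)/2,\qquad\kappa=\lceil2/\epsilon\rceil,\qquad u_0=w^\kappa,
\]
and choose $\eta\in(0,1/2)$ with $H_2(\eta)+\eta<\epsilon$. Choose the block size $r\ge\kappa$ so large that $N=q^r\ge u_0^2$ and
\begin{align}\label{eq:r}
4C\beta\le C^{-8/\epsilon},\quad\text{where }C=s^r,\ \beta=2e^{-N/(3u_0^3)}.
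\end{align}
This is possible because $\beta$ decays doubly exponentially in $r$. A constant $h$ is chosen in Step 4, and then $M_0$ is given by Lemma~\ref{lem:structure} with $\nu=\log_pu_0$. None of these constants depends on $n$.

Divide the nodes into $J=\lfloor\epsilon n/r\rfloor$ blocks $\Delta_1,\dots,\Delta_J$ and $n_0=n-rJ$ \emph{plain} nodes, numbered $1,\dots,n_0$. Note that $n_0\ge(1-\epsilon)n\ge t+\epsilon n$.

\smallskip
\noindent{\bf Step 1: The plain nodes.}
For $\F$-linear forms $g_1,\dots,g_{n_0}$ on $V$ and $S\subseteq[n_0]$, write $K(S)=\bigcap_{i\in S}\ker g_i$. We fix forms with two properties:
\begin{itemize}
\item[(i)] $\dim_\F K(S)<\kappa$ whenever $|S|\ge t+\epsilon n$;
\item[(ii)] every $v\ne0$ has $g_i(v)\ne0$ for at least $\eta n_0$ indices $i$.
\end{itemize}
Independent uniform forms have both properties with high probability. By a union bound over $S$ and linearly independent $\kappa$-tuples, (i) fails with probability at most $2^nw^{\kappa t}w^{-\kappa(t+\epsilon n)}\le2^{-n}$. Property (ii) fails with probability at most
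\[
w^t2^{H_2(\eta)n_0}w^{-(1-\eta)n_0}\le2^{(H_2(\eta)+\eta-\epsilon)n}.
\]

\smallskip
\noindent{\bf Step 2: The code and its decoding sets.}
Let $L_1,\dots,L_J\colon V\to\Gamma$ be $\F_p$-linear maps, to be chosen in Step 5. For the message $m$, plain node $i$ carries $g_i(m)$, in a basis state if $\gamma=0$ and by superdense coding if $\gamma=1$. Block $\Delta_j$ is prepared in the state $\ket{\phi_{L_jm}}$.

Let $\D$ consist of all sets $P\cup\Delta_j$ such that $P\subseteq[n_0]$, $|P|=t-r$, and $L_j$ is separating on $K(P)$. From such a set, Bob first reads the plain nodes and learns the coset $m+K(P)$. The messages in this coset give orthogonal states on block $j$, so a second measurement finds $m$. This gives (a) for any choice of the $L_j$ for which $\D$ is nonempty.

\smallskip
\noindent{\bf Step 3: Regular tuples.}
For $x_1,\dots,x_h\in[s]^{n_0}$, let $S_{ab}$ be the set on which $x_a$ and $x_b$ agree, and let $K_{ab}=K(S_{ab})$. Call the tuple \emph{regular} if $|S_{ab}|\ge t+\epsilon n$ for all $a<b$, and the $K_{ab}$, viewed over $\F_p$, satisfy \eqref{eq:normal} and \eqref{eq:indep} for some $U,F_a,E_{ab}$. Fix these data for each regular tuple. Since $F_a-F_b$ is injective, (i) gives $|U|\le u_0$.

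To obtain decoding sets of size exactly $t$, we enlarge the kernels. For each pair, choose a subset of $S_{ab}$ whose forms are a basis for the span of $(g_i)_{i\in S_{ab}}$. It has $t-\dim_\F K_{ab}$ elements. Choose vectors $v_i\in V$ with $g_j(v_i)=\delta_{ij}$ for $i,j$ in this subset. They are linearly independent over $\F$, and removing the index $i$ from the subset adds the line $\F v_i$ to the kernel.

Go through the pairs in turn, and for each remove $r-\dim_\F K_{ab}$ indices, one at a time. Each time, choose $v_i$ outside the $\F$-span of all the $K_{a'b'}$, all the $F_{a'}(U)$, and all previously chosen vectors. This is possible for large $n$, since that span has bounded dimension and there are more than $t-\kappa$ independent vectors $v_i$.

We obtain sets $P_{ab}\subseteq S_{ab}$ of size $t-r$ with
\begin{align}\label{eq:W}
K(P_{ab})=(F_a-F_b)(U)\oplus E'_{ab},\quad|K(P_{ab})|=N^{1+\gamma},
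\end{align}
and \eqref{eq:indep} still holds with $E'_{ab}$ in place of $E_{ab}$. These choices do not depend on $L_1,\dots,L_J$.

\smallskip
\noindent{\bf Step 4: One random block.}
Fix a regular tuple. For an $\F_p$-linear map $L\colon V\to\Gamma$, let $G_L$ be the graph on $[h]$ in which $ab$ is an edge if $L$ is separating on $K(P_{ab})$. We show that if $h$ is a large enough constant and $L$ is uniformly random, then
\begin{align}\label{eq:color}
\Pr(G_L\text{ is $C$-colorable})\le C^{-3h/\epsilon}.
\end{align}

Give vertex $a$ the label $\xi_a=LF_a\in\Xi$, where $\Xi=\Hom(U,\Gamma)$. By \eqref{eq:indep}, the labels and the restrictions $L|_{E'_{ab}}$ are all independent and uniform. Call $ab$ a \emph{candidate} if $\xi_a-\xi_b$ is flat. By \eqref{eq:W} and (E), conditioned on the labels, the candidates are edges independently, each with probability at least $p_0=|\Gamma|^{-(1+\gamma)\log_pN}$.

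Let $\mathcal A$ be the event that some subset of $\Xi$ of density at most $C\beta$ contains the labels of at least $h/2$ vertices. A union bound over the subset and the vertices gives
\[
\Pr(\mathcal A)\le2^{|\Xi|}\,2^h(C\beta)^{h/2}\le2^{|\Xi|}C^{-4h/\epsilon},
\]
where the last step uses \eqref{eq:r}.

Fix labels for which $\mathcal A$ fails, and fix an assignment of $C$ colors to the vertices. Split the vertices into cells according to color and label. Call a cell large if it has at least $\theta h$ vertices, where $\theta=1/(2C|\Xi|)$. The large cells contain more than half of the vertices, so their labels form a set of density greater than $C\beta$. Hence, for some color, the labels of its large cells have density greater than $\beta$.

By Lemma~\ref{lem:density}, two of these cells, possibly equal, have labels with a flat difference. There are thus at least $\theta h(\theta h-1)/2$ candidates whose ends have the same color. The coloring is proper only if none of them is an edge. Summing over colorings, the probability in \eqref{eq:color} is at most
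\[
2^{|\Xi|}C^{-4h/\epsilon}+C^h\exp\big(-p_0\,\theta h(\theta h-1)/2\big).
\]
Here $|\Xi|\le|\Gamma|^{\log_pu_0}$. One sufficiently large $h$ therefore gives \eqref{eq:color} for all large $n$ and all regular tuples.

\smallskip
\noindent{\bf Step 5: Excluding all classical codes.}
Choose $L_1,\dots,L_J$ independently and uniformly. For large $n$ we have $J\ge\epsilon n/(2r)$. For a given regular tuple, the probability that all the graphs $G_{L_j}$ are $C$-colorable is then at most
\[
C^{-3hJ/\epsilon}\le s^{-3hn/2}.
\]
There are at most $s^{hn}$ tuples. We may therefore fix $L_1,\dots,L_J$ so that for every regular tuple some $G_{L_j}$ is not $C$-colorable. A tuple of identical words is regular, and each edge $ab$ of $G_{L_j}$ gives the decoding set $P_{ab}\cup\Delta_j$. Thus $\D$ is nonempty.

Suppose that an $s$-ary code for $\D$ has $M_0$ words that pairwise agree in at least $R'n$ positions. Every two agree on at least $(R'-\epsilon)n\ge t+\epsilon n$ plain nodes. By (i), (ii) and Lemma~\ref{lem:structure}, some $h$ of these words restrict to a regular tuple on the plain nodes.

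Take $j$ such that $G_{L_j}$ is not $C$-colorable, and color each of the $h$ words by its restriction to $\Delta_j$. There are $s^r=C$ colors, so the ends of some edge $ab$ have the same color. These two words agree on $P_{ab}\cup\Delta_j\in\D$, a contradiction. This proves (b).\hfill\qed

\subsection{An Explicit Family}
The proof above is probabilistic and keeps $s$ fixed. At high rate there is an explicit family for which the classical alphabet must grow with $n$ to reach the Singleton bound.

\begin{proposition}
Let $r\ge2$, $N=2^r$, $n=2^N+r$ and $t=2^N-1$. There is an explicit $\D\subseteq\binom{[n]}{t}$ with an $[n,t,\D;0]_2$ code, such that $A_s(\D)=s^t$ with $s\ge2$ is possible only if
\[
s^{r+1}\ge\tfrac12e^{N/24},\quad\text{and hence}\quad s\ge n^{\Omega(1/\log\log n)}.
\]
\end{proposition}
\begin{proof}
Take one node for each function $f\colon\F_2^r\to\F_2$, and one block of $r$ qubits. A message is an even-weight word $(x_f)$. Node $f$ stores $\ket{x_f}$, and the block stores the phase state of $\sum_fx_ff$. The decoding sets are the complements of those sets $\{f_0,\dots,f_r\}$ for which $(f_1+f_0,\dots,f_r+f_0)$ is a bijection of $\F_2^r$. If two messages differ only on such a set, their phase functions differ by a nonzero combination of the $f_i+f_0$. This difference is balanced, so decoding is exact.

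Let $X\subseteq\mathbb Z_s^n$ be a code for $\D$ with $s^t$ words. Let $e_f$ be the unit vector at node $f$. For uniform $y\in\mathbb Z_s^n$, the set $Y=\{f\colon y+e_f\in X\}$ has expected density $s^{-(r+1)}$. Any two functions with a balanced sum lie in a common erasure pattern, so $Y$ contains no such pair. Lemma~\ref{lem:density} with $U=\F_2$ gives $s^{-(r+1)}\le2e^{-N/24}$.
\end{proof}

\section{EACC with Separate Encoders}
The encoder in Theorem~\ref{thm:main} acts jointly on blocks of constant size. In the separate-encoder model of \cite{YPGJS}, encoder $i$ produces $Q_i$ from $m$ alone if $\gamma=0$, and from $m$ and $A_i$ if $\gamma=1$. The stored state is then a product $\bigotimes_i\rho_i^m$, where $\rho_i^m$ is a state of $Q_i$ or of $Q_iB_i$, respectively.

Form the graph whose vertices are the states that one encoder can produce, with an edge between orthogonal states. Let $\chi_{q,\gamma}$ be its chromatic number. It is finite: cover the unit sphere by finitely many sets of diameter less than $\sqrt2$, and color each state by a set that meets its support.

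\begin{theorem}\label{thm:separate}
Fix integers $q,s\ge2$ and $\gamma\in\{0,1\}$, and consider codes with separate encoders and $c=\gamma n$.
\begin{enumerate}
\item[(a)] If $s\ge\chi_{q,\gamma}$, then for every $\D$, every such code has at most $A_s(\D)$ messages.
\item[(b)] If $s<\chi_{q,\gamma}$, then for all large $n$ there is a family $\D$ that admits such a code with $k=\Omega(n)$, while $A_s(\D)=O(1)$.
\end{enumerate}
\end{theorem}

In (b) the decoding sets need not have equal size, and we do not claim equality in \eqref{eq:singleton}.

A qubit state has at most one orthogonal partner, so $\chi_{2,0}=2$. Joint encoding is therefore necessary for unassisted qubits to beat bits at zero error. On the other hand, the Kochen--Specker theorem \cite{KS} states that in real dimension $D\ge3$, no set of lines contains exactly one line of every orthogonal frame. A color class of a proper $D$-coloring of the lines would be such a set. Hence $\chi_{q,0}>q$ for $q\ge3$, and product states of qutrits already have an unbounded advantage over trits.

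Likewise $\chi_{2,1}>4$, because the states obtained from a Bell pair by operators in $SU(2)$ have the inner products of the unit vectors in $\mathbb R^4$. Separate qubit encoders can thus have an unbounded advantage over superdense coding with the same entanglement.

\begin{proof}
Two states $\rho,\rho'$ are orthogonal exactly when $\Tr\rho\rho'=0$, and this trace is multiplicative over tensor products. The system $B_i$ of an erased node is maximally mixed for every message. Two messages are therefore distinguishable from $Q_IB$ exactly when their states are orthogonal at some node of $I$. Replacing each $\rho_i^m$ by its color proves (a).

For (b), the de Bruijn--Erd\H{o}s theorem \cite{dBE} gives a finite subgraph $G$ that is not $s$-colorable. Let $h>s$ be its number of vertices. Take $M_0$ from Lemma~\ref{lem:structure} with $p=2$, $\nu=1$ and $\eta=1/2$, and put $\ell=M_0^2$.

Take $\lceil2^{\delta n}\rceil$ messages, and choose all $\rho_i^m$ independently and uniformly among the vertices of $G$. The probability that some assignment of vertices to some $\ell$ distinct messages occurs at no node is at most $(h|\mathcal M|)^\ell(1-h^{-\ell})^n$. This tends to zero for a small constant $\delta>0$. Fix a code in which every such assignment occurs, and let $\D$ be the family of all sets from which it decodes. Since $G$ has an edge, $[n]\in\D$.

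Suppose that $x_1,\dots,x_{M_0}$ are distinct words of an $s$-ary code for $\D$. Their agreement sets $S_{ab}$ are not in $\D$. For each $a<b$ there is thus a pair of distinct messages whose states are not orthogonal at any node of $S_{ab}$. Let $\mathcal M'$ be the union of these pairs, so that $|\mathcal M'|\le\ell$. Identify subsets of $\mathcal M'$ with vectors in $V=\F_2^{\mathcal M'}$, and let $v_{ab}\in V$ be the pair chosen for $a<b$.

Fix an edge $\{\sigma_0,\sigma_1\}$ of $G$. For each $\lambda\in\F_2^{\mathcal M'}$, choose a node $i(\lambda)$ at which every $m\in\mathcal M'$ has the state $\sigma_{\lambda(m)}$. If $i(\lambda)\in S_{ab}$, then $\lambda\cdot v_{ab}=0$. Lemma~\ref{lem:structure} therefore applies to the maps $g_\lambda(v)=\lambda\cdot v$, the words $(x_a(i(\lambda)))_\lambda$, and the spaces $K_{ab}=\{0,v_{ab}\}$. Number the resulting indices $1,\dots,h$.

If $U=0$, the vectors $v_{ab}$ are linearly independent. Some $\lambda$ then has $\lambda\cdot v_{ab}=1$ for all $a<b$. The $h>s$ words have distinct symbols at $i(\lambda)$, which is impossible.

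Otherwise $v_{ab}=f_a+f_b$ for linearly independent vectors $f_a$. The pairs $v_{12},\dots,v_{1h}$ intersect pairwise, since their sums have weight two. They contain no triangle, since they are linearly independent. Hence they share a message $m_1$, and it follows that $v_{ab}=\{m_a,m_b\}$ for distinct messages $m_1,\dots,m_h$. Choose a node $i$ at which $m_a$ has the $a$-th vertex of $G$ as its state. If $a$ and $b$ are adjacent in $G$, then $i\notin S_{ab}$. Thus $a\mapsto x_a(i)$ is a proper $s$-coloring of $G$, which is again impossible.
\end{proof}

\section{Discussion}
For $c\in\{0,n\}$ and prime powers $q\ge n$, Reed--Solomon codes attain \eqref{eq:singleton} for every $\D\subseteq\binom{[n]}{t}$, so the reduction to classical codes loses nothing. We have shown that at fixed $q$ it can reduce a Singleton-optimal message of linear length to a bounded number of bits. Against $s$-ary codes this occurs throughout $R<1/s$, and it cannot occur for $R>1/s$. Our codes use only linear algebra and quantum operations on a constant number of qudits. A lower bound on the alphabet of classical or stabilizer codes is therefore not, by itself, a lower bound on the dimension of EACC codes.

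The results concern exact decoding, and the constant $M_0$ obtained from Ramsey's theorem is very large. The main remaining case is $\D=\binom{[n]}{t}$. Our example gives an unassisted advantage for this family when the nodes have unequal sizes. We do not know whether $n$ unassisted qudits of equal dimension can store more messages than the best classical code of the same length, alphabet size and minimum distance.

\end{document}
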